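\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{Contrastive estimation learns every topic model\\ of logarithmic R\'enyi information in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning exposes topic posteriors to linear models, provided that the contrastive task can be solved. We give an algorithm that solves it for an arbitrary topic model. Its running time is polynomial in the vocabulary size, the document length, the inverse accuracy, and $e^I$, where $I$ is a R\'enyi mutual information between a document and its latent variable. The number of topics plays no role, and there is no anchor word, separation, rank, or parametric assumption. The algorithm also learns the document distribution, and an embedding in which every bounded posterior mean is approximately linear. For these two outputs, polynomial dependence on $e^I$ is necessary.
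\end{abstract}

\section{Introduction}

One reason to learn representations by self-supervision is that fitting a generative model can be much harder than using one. Topic models illustrate this well. Their parameters may be unidentifiable, and identifiable parameters may take exponentially many documents to estimate \citep{RSS14}. A downstream predictor, however, only needs the posterior mean of some function of the latent variable.

\citet{TKH20} showed how contrastive estimation can supply these posterior means. One learns to decide whether two half-documents came from the same document. The odds of the optimal classifier $f^\star$, evaluated against landmark documents, form an embedding in which posterior moments are linear. Their finite-sample guarantee rests on three assumptions: some learner approximates $f^\star$, a matrix of landmark likelihoods is well conditioned, and $f^\star\le f_{\max}<1$. The first assumption leaves open whether the contrastive task is any easier than the model fitting it replaces. They studied that question by simulation.

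In this work, we prove that the third assumption, imposed on all pairs of documents, is enough by itself. For every topic model, one can approximate $f^\star$, learn the document distribution, and make all bounded posterior means approximately linear, in time
\[
\poly\big(1/(1-f_{\max}),\ \text{vocabulary size},\ \text{document length},\ 1/\eps\big).
\]
The prior may be any distribution over word distributions. More generally, $1/(1-f_{\max})$ can be replaced by a smaller, average-case quantity: the exponential of a R\'enyi information between the latent variable and the document. The cost of learning is therefore controlled by how much a document reveals about its latent variable, however many values that variable can take.

\subsection{Related work}

Analyses of contrastive representations typically take a near-minimizer of the loss as given \citep{AKKPS19,TKH21,HWGM21}. For topic models, \citet{LWWZG23} replaced anchor words by linear independence of the topics, again assuming a minimizer. Efficient algorithms for fitting topic models use structure such as anchor words \citep{AGM12} or a Dirichlet prior with linearly independent topics \citep{AFHKL12}. Without such structure, \citet{RSS14} and \citet{LRSS15} recover the prior itself, at a cost that is in general exponential in the number of topics. \citet{LM24} learn sequence distributions in time polynomial in their rank, using conditional queries.

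The closest techniques come from Gaussian mixtures. \citet{LL22} and \citet{DK25} compress high-order moment tensors one order at a time, and the latter learn $k$-component mixtures whose means lie in a ball of radius $O(\sqrt{\log k})$. Section~\ref{sec:single} uses their recursion. \citet{TH26} treat finite Gaussian location mixtures by combining a cover with local Hermite expansions, and our algorithm likewise pairs a cover with local expansions. For continuous Gaussian mixtures supported on a few balls, \citet{GKL24} obtain quasi-polynomial time.

The models considered here can have exponentially large rank, and they do not reduce to finite mixtures by subsampling. Keeping $N$ random latent values perturbs the distribution by about $N^{-1/2}$, which a learner that draws $\poly(N)$ documents can detect. Our main task is therefore to make every approximation error independent of the number of features. Two other ideas are borrowed. Our reweighting step is in the spirit of noise-contrastive estimation \citep{GH10} and spectral outlier removal \citep{GSSV24}. Lemma~\ref{lem:path} is a R\'enyi version of the online-to-batch argument for density estimation \citep{YB99}.

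\subsection{Overview of results}

Section~\ref{sec:setup} states our one assumption and shows that it follows from $f^\star\le f_{\max}$. Section~\ref{sec:alg} presents the algorithm, which maintains a list of word distributions called centers.

Section~\ref{sec:structure} shows that a good list of centers yields features that span the relevant document distributions. Conversely, a model fitted on these features yields a good list for documents twice as long. Errors do not accumulate as the length doubles.

Section~\ref{sec:error} gives the main guarantee, Theorem~\ref{thm:main}, and a lower bound.

\section{Setup}\label{sec:setup}

Let $\Vc$ be a vocabulary of size $V$. A latent variable $w$ is drawn from an arbitrary prior $\pi$ and determines a word distribution $p_w$. In an admixture model, $p_w=\sum_k w_kO(\cdot\mid k)$, but we do not use this form. A document consists of $2m$ independent draws from $p_w$, split into two halves. Write
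\[
P_w^t=p_w^{\otimes t},\qquad P^t=\E_w P_w^t,\qquad P_h^t=\E_w[h(w)P_w^t],\qquad P_A^t=P_{\one_A}^t .
\]
The posterior mean of $h$ given $x\in\Vc^t$ is $P_h^t(x)/P^t(x)$. For $t\le m$, the first $t$ words of the two halves form a \emph{positive pair} of length $t$.

The contrastive distribution $\mathcal D_c$ is the equal mixture of $P^{2m}$, with label $1$, and $P^m\otimes P^m$, with label $0$. Its Bayes predictor is $f^\star=P^{2m}/(P^{2m}+P^m\otimes P^m)$.

The R\'enyi information of order $s>1$ in $t$ words is
\[
I_s(t;\pi)=\frac1{s-1}\log\E_{w\sim\pi}\sum_{x\in\Vc^t}\frac{P_w^t(x)^s}{P^t(x)^{s-1}} .
\]
This is the R\'enyi divergence of the joint law of $(w,x)$ from the product of its marginals, so it is nondecreasing in $s$ and in $t$ \citep{vEH14}. Let $n=\lfloor m/8\rfloor$.

\begin{assum}\label{as}
The prior is a mixture $\pi=\sum_{j=1}^J\omega_j\pi_j$ in which every piece satisfies $I_2(m;\pi_j)\le\log\kappa$ and $I_{16}(n;\pi_j)\le\log\kappa$.
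\end{assum}

The learner is told only $J$ and $\kappa$. Every topic model satisfies the assumption with $J=1$ and $\log\kappa=I_{16}(m;\pi)$. Here are two other ways to verify it.

\begin{proposition}\label{prop:ex}
\begin{itemize}
\item[(i)] If $f^\star\le f_{\max}$ on the support of $\mathcal D_c$, then Assumption~\ref{as} holds with $J=1$ and $\kappa=f_{\max}/(1-f_{\max})$.
\item[(ii)] Suppose that the latent space can be split into $J$ sets, within each of which $p_w\le e^{c/\sqrt m}p_{w'}$ entrywise. Then it holds with $\kappa=e^{8c^2}$.
\end{itemize}
\end{proposition}

The proof is in the appendix. In (ii), each document may choose one of $J$ topics and then perturb all of its word probabilities, with arbitrary correlations among the perturbations.

\paragraph{Conventions.}
We write $\|g\|_S$ for the $L^2$ norm under a measure $S$, and $\|\cdot\|$ for the Euclidean norm. Running time counts real arithmetic operations, with symmetric eigendecomposition allowed at polynomial cost. Every function we construct can be evaluated in polynomial time.

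Each empirical average below uses fresh samples, has polynomially bounded terms, and is needed to inverse-polynomial accuracy. By Hoeffding's inequality and a union bound, polynomially many samples make all of them accurate with probability $1-\delta/2$. The lemmas are stated on this event.

\section{Contrastive learning algorithm}\label{sec:alg}

The algorithm is built from two subroutines. The first uses positive pairs to discard the directions of a feature map that say little about $w$.

\begin{lemma}[\textsc{Contrast}]\label{lem:contrast}
Let $t\le m$ and $\lambda\in(0,1)$. Let $G:\Vc^t\to\R^D$ satisfy $\|G\|\le R$ and $\E_{P^t}GG^\top\preceq bI$. In time $\poly(D,R,1/\lambda)$ one can find a matrix $W$ with at most $4bJ\kappa/\lambda^2$ orthonormal columns such that
\[
\big\|(I-WW^\top)\,\E_w\big[h(w)\,\E_{P_w^t}G\big]\big\|\le\lambda\|h\|_\pi\qquad\text{for all }h\in L^2(\pi).
\]
\end{lemma}

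\begin{proof}
Let $c_w=\E_{P_w^t}G$. For a positive pair, $\Gamma:=\E\,G(x)G(x')^\top=\E_wc_wc_w^\top$. By Cauchy--Schwarz, $\|c_w\|^2\le b\sum_xP_w^t(x)^2/P^t(x)$. Since $P^t\ge\omega_j\E_{\pi_j}P_w^t$, each piece contributes at most $b\kappa$ to the trace of $\Gamma$. Hence $\operatorname{tr}\Gamma\le bJ\kappa$.

Form a symmetric estimate of $\Gamma$ with operator norm error at most $\lambda^2/4$, and let $W$ hold its eigenvectors with eigenvalue above $\lambda^2/2$. Weyl's inequality and the trace bound limit their number. A unit vector $v$ orthogonal to them has $v^\top\Gamma v\le\lambda^2$, so $|\E[h\,v^\top c_w]|\le\lambda\|h\|_\pi$.
\end{proof}

The output dimension does not depend on the input dimension $D$, so the lemma can be applied repeatedly. The second subroutine compares real documents with synthetic ones. It reweights the synthetic distribution until no feature has a much larger second moment on the real data.

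\begin{lemma}[\textsc{Reweight}]\label{lem:reweight}
Let $P,Q$ be samplable distributions on a finite set, let $F$ map this set into $\R^D$ with $\|F\|\le R$, where $R\ge1$, and let $\mu\in(0,1/4]$. In time $\poly(D,R,1/\mu)$ one can find a function $r$ with $\mu\le r\le\poly(R,1/\mu)$ such that
\[
\E_Qr\le1+4\mu\qquad\text{and}\qquad \E_P\frac{FF^\top}{r^2}\preceq\E_Q\frac{FF^\top}{r}+3\mu I .
\]
\end{lemma}

The proof is in the appendix. Algorithm~\ref{alg} combines these subroutines with the procedures \textsc{Features} and \textsc{Predictor} of the next section. Its parameters are fixed in \eqref{eq:mu}, \eqref{eq:params}, and the proof of Theorem~\ref{thm:main}. Landmarks have a new role here: they are generated by the current model, and the next-word predictions along them become the new centers.

\begin{algorithm}[t]
\caption{Contrastive estimation by doubling}\label{alg}
\begin{algorithmic}
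\STATE $\Lc\gets\{\text{uniform distribution on }\Vc\}$, \ $t\gets1$
\WHILE{$t<n$}
\STATE $t\gets\min(2t,n)$, \ $(Q,F)\gets\textsc{Features}(\Lc,t,M^2)$
\STATE $r\gets\textsc{Reweight}(P^t,Q,F)$, \ $\tilde\nu\gets\textsc{Predictor}(rQ)$
\STATE Draw $N$ landmarks $l\sim\tilde\nu$. Replace $\Lc$ by the list of all $\tilde\nu(\cdot\mid l_{<i})$, $1\le i\le t$.
\ENDWHILE
\STATE $(Q,F)\gets\textsc{Features}(\Lc,m,M^{15})$
\STATE $r_1\gets\textsc{Reweight}(P^m,Q,F)$, \ $\nu_1\gets r_1Q$
\STATE $r_2\gets\textsc{Reweight}(P^{2m},Q\otimes Q,F\otimes F)$, \ $\nu_2\gets r_2\,(Q\otimes Q)$
\STATE Whiten $F/r_1$ to obtain $\psi$, and let $W\gets\textsc{Contrast}(\psi)$.
\RETURN $\hat P=\nu_2$, \quad $\hat f=\nu_2/(\nu_2+\nu_1\otimes\nu_1)$, \quad $\phi=W^\top\psi$
\end{algorithmic}
\end{algorithm}

\section{Recovering topic structure}\label{sec:structure}

A \emph{center} is a word distribution $q$ with full support. We say that $q$ \emph{$(t,M)$-covers} $w$ if
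\[
\|p_w/q\|_{L^{5/2}(q)}^{\,t}\le M .
\]
The norm is at least $1$, and its $t$-th power is the $L^{5/2}(q^{\otimes t})$ norm of $P_w^t/q^{\otimes t}$. For a list $\Lc$, let $A(\Lc,t,M)$ be the set of $w$ covered by some member of $\Lc$. The exponent $5/2$ is chosen because Lemma~\ref{lem:single} needs an exponent above $2$, while the tail bound in Lemma~\ref{lem:fit} supports exponents below $3$.

We use the following observation twice. Let $e_w\in L^2(Q)$ and $k_w\in L^2(Q')$, with $\|k_w\|_{Q'}\le M$ for $w\in A$. If $\|\E[he_w]\|_Q\le\eta\|h\|_\pi$ for all $h$ supported on $A$, then for all such $h$,
\begin{equation}\label{eq:freeze}
\|\E[h\,e_w\otimes k_w]\|_{Q\otimes Q'}\le\eta M\|h\|_\pi .
\end{equation}
To see this, apply the hypothesis to $w\mapsto h(w)k_w(z)$, square, and average over $z\sim Q'$.

\subsection{The single center case}\label{sec:single}

Even near one center, the individual likelihoods $P_w^t$ need not be close to a space of small dimension. Their averages are, and the space can be learned whatever the uncovered part of the prior looks like.

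\begin{lemma}\label{lem:single}
Let $q$ be a center, $t\le m$, $M\ge1$, $\eta\in(0,1)$, and $A=A(\{q\},t,M)$. In time $\poly(J,\kappa,t,V,M,1/\eta)$ one can construct a map $F$ on $\Vc^t$, of polynomial dimension and supremum norm, with the following property. There are vectors $\theta_w$, $w\in A$, with $\|\theta_w\|\le M$ and $\|\theta_w^\top F\|_{q^{\otimes t}}\le M$, such that every $h$ supported on $A$ satisfies
\[
\big\|\E\big[h\,(P_w^t/q^{\otimes t}-\theta_w^\top F)\big]\big\|_{q^{\otimes t}}\le\eta\|h\|_\pi .
\]
\end{lemma}

\begin{proof}
Put $k_w=p_w/q$, $\lambda=\eta/(3tM)$, and $B=3(M/\lambda)^{10}$. We build maps $F_i$ on $\Vc^i$ whose coordinates are orthonormal under $q^{\otimes i}$, starting from $F_0=1$. Given $F_{i-1}$, let
\[
G_i(x)=F_{i-1}(x_{<i})\otimes \mathbf e_{x_i}/\sqrt{q(x_i)},
\]
where $\mathbf e_a$ is a standard basis vector of $\R^V$. The $D$ coordinates of $G_i$ are also orthonormal.

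We first remove the documents on which $G_i$ is badly behaved. Let $R^2=(D+1)B$. Run \textsc{Reweight} on $P^i$, $q^{\otimes i}$, and $G_i\one\{\|G_i\|\le R\}$ with $\mu=1/4$. With its output $r$, define $H_i=\{\|G_i\|\le R,\ r\le B\}$. Markov's inequality and Lemma~\ref{lem:reweight} give
\[
q^{\otimes i}(H_i^c)\le3/B,\qquad \E_{P^i}[\one_{H_i}G_iG_i^\top]\preceq5B^2I .
\]
Run \textsc{Contrast} on $\one_{H_i}G_i$ with parameter $\lambda$ to get $W_i$, and set $F_i=W_i^\top G_i$. Every $F_i$ has dimension at most $20B^2J\kappa/\lambda^2$. The output is $F=\one_{H_t}F_t$.

For $w\in A$, H\"older's inequality gives
\begin{equation}\label{eq:cut}
\|\one_{H_i^c}k_w^{\otimes i}\|_{q^{\otimes i}}\le M(3/B)^{1/10}=\lambda .
\end{equation}
By Bessel's inequality, the vectors $\E_{P_w^i}G_i$ and $\E_{P_w^i}[\one_{H_i}G_i]$ therefore differ by at most $\lambda$.

Let $\Pi_i$ be the orthogonal projection in $L^2(q^{\otimes i})$ onto the span of $F_i$, and let $\Delta_i=\Pi_{i-1}\otimes I-\Pi_i$. In the basis $G_i$, the function $\Delta_ik_w^{\otimes i}$ has coordinates $(I-W_iW_i^\top)\E_{P_w^i}G_i$. Lemma~\ref{lem:contrast} now shows that
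\[
\|\E[h\,\Delta_ik_w^{\otimes i}]\|_{q^{\otimes i}}\le2\lambda\|h\|_\pi
\]
for $h$ supported on $A$. Since $I-\Pi_t=\sum_{i=1}^t\Delta_i\otimes I^{\otimes(t-i)}$, \eqref{eq:freeze} yields
\[
\|\E[h\,(I-\Pi_t)k_w^{\otimes t}]\|_{q^{\otimes t}}\le2t\lambda M\|h\|_\pi .
\]
Take $\theta_w=\E_{P_w^t}F_t$, so that $\theta_w^\top F=\one_{H_t}\Pi_tk_w^{\otimes t}$. Both norm bounds follow from $\|k_w^{\otimes t}\|_{q^{\otimes t}}\le M$. By \eqref{eq:cut}, the total error is at most $(2t\lambda M+\lambda)\|h\|_\pi\le\eta\|h\|_\pi$.
\end{proof}

\subsection{The general setting}

Say that $(Q,F)$ \emph{$(M,\eta)$-represents} a signed measure $S$ if $\|S/Q-\theta^\top F\|_Q\le\eta$ for some $\theta$ with $\|\theta\|\le M$.

\begin{lemma}[\textsc{Features}]\label{lem:features}
Let $\Lc=(q_1,\dots,q_L)$, $t\le m$, $A=A(\Lc,t,M)$, and $Q=\frac1L\sum_iq_i^{\otimes t}$. In time $\poly(J,\kappa,t,V,L,M,1/\eta)$ one can construct $F$, of polynomial dimension and supremum norm, such that for every $h$ supported on $A$ with $|h|\le1$,
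\begin{itemize}
\item $(Q,F)$ $(M,\eta)$-represents $P_h^t$, and
\item $(Q\otimes Q,F\otimes F)$ $(M^2,\eta)$-represents $P_h^{2t}$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:single} to each $q_i$ with accuracy $\eta_0=\eta/(2L^{3/2}M)$. Multiply the $i$-th map by $q_i^{\otimes t}/Q\le L$, and concatenate the results. Partition $A$ into sets $A_i$ covered by $q_i$. For $w\in A_i$, place $\theta_w$ in block $i$, with zeros elsewhere.

Write $k_w=P_w^t/Q$, $u_w=\theta_w^\top F$, and $e_w=k_w-u_w$. Every $g$ satisfies $\|g\,q_i^{\otimes t}/Q\|_Q\le\sqrt L\|g\|_{q_i^{\otimes t}}$. Hence $\|k_w\|_Q$ and $\|u_w\|_Q$ are at most $\sqrt LM$, and for every $h\in L^2(\pi)$ supported on $A$,
\[
\|\E[he_w]\|_Q\le\sqrt L\,\eta_0\sum_i\|h\one_{A_i}\|_\pi\le L\eta_0\|h\|_\pi .
\]
The first claim follows with $\theta=\E[h\theta_w]$. For the second, take $\theta=\E[h\,\theta_w\otimes\theta_w]$ and apply \eqref{eq:freeze} to both terms of $k_w\otimes k_w-u_w\otimes u_w=e_w\otimes k_w+u_w\otimes e_w$.
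\end{proof}

Next we fit a model on these features. The data also contain uncovered latent values, and a least squares fit could amplify their influence by a factor that depends on $M$. \textsc{Reweight} avoids this. It dominates every representable part of the data distribution, with constants that depend on neither $M$ nor the dimension.

\begin{lemma}\label{lem:fit}
Given $M_0\ge1$, $\Lambda_0\ge2$, and $\xi\in(0,1/8]$, set
\begin{equation}\label{eq:mu}
\mu=\frac{\xi^2}{12M_0^2},\qquad \eta=\frac{\xi}{4}\sqrt{\frac{\mu}{\Lambda_0}} .
\end{equation}
Let $r$ be the output of \textsc{Reweight} on $P,Q,F,\mu$, and let $\nu=rQ$. Then $\nu$ has mass at most $1+\xi$. If $0\le S\le P$ and $(Q,F)$ $(M_0,\eta)$-represents $S$, then
\[
\|S/\nu\|_\nu\le1+2\xi\qquad\text{and}\qquad S\{S>\Lambda_0\nu\}\le2/\Lambda_0^2 .
\]
\end{lemma}

\begin{proof}
The mass bound holds because $4\mu\le\xi$. Let $\sigma=S/\nu$ and $u=\theta^\top F/r$, where $\theta$ represents $S$. From $r\ge\mu$ and Lemma~\ref{lem:reweight},
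\begin{equation}\label{eq:u}
\|u-\sigma\|_\nu\le\frac{\xi}{4\sqrt{\Lambda_0}},\qquad \|u\|_P^2\le\|u\|_\nu^2+\frac{\xi^2}{4}.
\end{equation}
These two bounds do not use $0\le S\le P$. The measure $S'=\min(S,\Lambda_0\nu)$ lies below both $P$ and $\Lambda_0\nu$, so
\[
\|\sigma\|_{S'}\le\|u\|_P+\sqrt{\Lambda_0}\,\|u-\sigma\|_\nu\le\|\sigma\|_\nu+\xi .
\]
Pointwise, $\sigma^2\min(\sigma,\Lambda_0)\ge2\sigma^2-\sigma$. Integrating against $\nu$ gives $\|\sigma\|_{S'}^2\ge2\|\sigma\|_\nu^2-1$. Together these imply $\|\sigma\|_\nu\le\xi+\sqrt{1+2\xi^2}\le1+2\xi$. Finally,
\[
\Lambda_0^2\,S\{\sigma>\Lambda_0\}\le\|\sigma\|_{S'}^2\le(1+3\xi)^2\le2 .\qedhere
\]
\end{proof}

To extract centers from $\nu$, we convert it into a next-word predictor. The conversion is a Monte Carlo computation, given in the appendix.

\begin{lemma}[\textsc{Predictor}]\label{lem:predictor}
Let $\nu=rQ$ be as in Lemma~\ref{lem:fit}, with $Q$ as in Lemma~\ref{lem:features}. In polynomial time one can construct a distribution $\tilde\nu\ge\nu/8$ on $\Vc^t$ whose next-word probabilities are efficiently computable and at least $\gamma:=1/(2mV)$.
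\end{lemma}

If a predictor rarely does much worse than $p_w$ on a whole document, then one of its predictions must be close to $p_w$. The next lemma shows that such a prediction can be found by sampling from the predictor itself.

\begin{lemma}\label{lem:path}
Let $\tilde\nu$ be a distribution on $\Vc^t$ with next-word probabilities at least $\gamma$, and let $\Lambda\ge1$. Suppose that
\begin{equation}\label{eq:hyp}
P_w^t\{P_w^t>\Lambda\tilde\nu\}\le\tfrac14\big(\gamma/(2\Lambda)\big)^{3/2}.
\end{equation}
With probability at least $\frac14(2\Lambda)^{-5/2}$ over $l\sim\tilde\nu$, one of the centers $\tilde\nu(\cdot\mid l_{<i})$ $(t,4\Lambda)$-covers $w$.
\end{lemma}

\begin{proof}
For $x\in\Vc^t$, define
\[
\ell_i=\prod_{j\le i}\frac{p_w(x_j)}{\tilde\nu(x_j\mid x_{<j})},\qquad
\chi_i=\sum_{a\in\Vc}\frac{p_w(a)^{5/2}}{\tilde\nu(a\mid x_{<i})^{3/2}}\ge1 .
\]
Let $T$ be the law that chooses word $i$ with probability proportional to the terms of $\chi_i$. Then
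\[
T(x_{\le i})=P_w^i(x_{\le i})\,\ell_i^{3/2}\Big/\prod_{j\le i}\chi_j .
\]
Let $\mathcal E$ be the event that some $\ell_i$ exceeds $2\Lambda$, and consider the first such $i$. Under $P_w^t$, given $x_{\le i}$, the ratio $\ell_i/\ell_t$ has mean at most $1$. So $\ell_t>\Lambda$ with conditional probability at least $1/2$, and $P_w^t(\mathcal E)\le2P_w^t\{\ell_t>\Lambda\}$. At this first time we also have $\ell_i\le2\Lambda/\gamma$. By \eqref{eq:hyp},
\[
T(\mathcal E)\le(2\Lambda/\gamma)^{3/2}P_w^t(\mathcal E)\le1/2 .
\]
The formula for $T$ also shows that the strings outside $\mathcal E$ with $\prod_i\chi_i>4(2\Lambda)^{3/2}$ have $T$-probability at most $1/4$.

The remaining strings thus have $T$-probability at least $1/4$. On them, $T\le\ell_t^{5/2}\tilde\nu\le(2\Lambda)^{5/2}\tilde\nu$, so their $\tilde\nu$-probability is at least $\frac14(2\Lambda)^{-5/2}$. Each of them has $\min_i\chi_i^t\le4(2\Lambda)^{3/2}\le(4\Lambda)^{5/2}$, which is the covering condition.
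\end{proof}

We can now analyze the loop. Given $\alpha\in(0,1/8]$, set
\begin{equation}\label{eq:params}
\omega=\frac{\alpha}{2J},\quad
\beta=\frac{\omega^3}{2^{29}\kappa^{15}m^2V^2},\quad
\Lambda=\frac{16}{\omega\beta^8},\quad
M=4\Lambda,\quad
N=\Big\lceil4(2\Lambda)^{5/2}\log\frac{4Jm}{\beta\delta}\Big\rceil .
\end{equation}
Inside the loop, $\mu$ and $\eta$ are given by \eqref{eq:mu} with $(M_0,\Lambda_0,\xi)=(M^2,\beta^{-7},1/8)$.

\begin{theorem}\label{thm:cover}
Under Assumption~\ref{as}, the loop of Algorithm~\ref{alg} takes time $\poly(J,\kappa,m,V,1/\alpha,\log(1/\delta))$. Except on an additional event of probability $\delta/2$, its final list satisfies $\pi(A(\Lc,m,M^{15}))\ge1-\alpha$.
\end{theorem}

The uncovered mass does not grow from round to round, because the information bound forces the covered latent values to explain almost all documents generated by the uncovered ones.

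\begin{proof}
Call piece $j$ heavy if $\omega_j\ge\omega$. We maintain the invariant that $A=A(\Lc,t,M)$ satisfies $\pi_j(A)\ge1-\beta$ for every heavy $j$. It holds initially, since the uniform center $(1,V)$-covers every $w$.

Consider a round with new length $t'\le2t$. Then $A\subseteq A(\Lc,t',M^2)$. Dropping the superscript $t'$, Lemmas~\ref{lem:features} and~\ref{lem:fit} give
\begin{equation}\label{eq:tail}
P_A\{P_A>\beta^{-7}\nu\}\le2\beta^{14}.
\end{equation}
Fix a heavy $j$. Let $P_j=\E_{\pi_j}P_w$, $P_{j,A}=\E_{\pi_j}[\one_AP_w]$, and $\rho=P_w(x)/P_j(x)$. Since $t'\le n$, we have $\E_{x\sim P_j}\E_{w\sim\pi_j}\rho^{16}\le\kappa^{15}$. Draw $w\sim\pi_j$ and $x\sim P_w$, and consider three events.
\begin{enumerate}
\item $\rho>1/\beta$. Under this joint law $\E\rho^{15}\le\kappa^{15}$, so the probability is at most $(\kappa\beta)^{15}$.
\item $P_{j,A}(x)<P_j(x)/2$. Here H\"older's inequality gives
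\[
2^{-16}<(\E_{\pi_j}[\one_{A^c}\rho])^{16}\le\beta^{15}\,\E_{\pi_j}\rho^{16},
\]
so the probability is at most $2^{16}(\kappa\beta)^{15}$.
\item The second event fails and $P_A(x)>\beta^{-7}\nu(x)$. Here $P_j(x)\le2P_A(x)/\omega$, so by \eqref{eq:tail} the probability is at most $4\beta^{14}/\omega$.
\end{enumerate}
These probabilities sum to at most $2^{17}\kappa^{15}\beta^{14}/\omega$. If none of the events occurs, then
\[
P_w(x)\le\frac1\beta\cdot\frac2\omega\cdot\frac1{\beta^7}\cdot8\tilde\nu(x)=\Lambda\tilde\nu(x).
\]
By Markov's inequality, the set of $w$ violating \eqref{eq:hyp} has $\pi_j$-measure at most
\[
\frac{2^{17}\kappa^{15}\beta^{14}}{\omega}\cdot4\Big(\frac{64mV}{\omega\beta^8}\Big)^{3/2}
=\frac{2^{28}\kappa^{15}(mV)^{3/2}}{\omega^{5/2}}\,\beta^2\le\frac\beta2 .
\]
By Lemma~\ref{lem:path}, every other $w$ is missed by all $N$ landmarks with probability at most $\beta\delta/(4Jm)$. So the missed ones have $\pi_j$-measure at most $\beta/2$, except with probability $\delta/(2Jm)$. This restores the invariant. A union bound covers the $J$ pieces and the at most $m$ rounds.

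At termination, $t=\max(n,1)\ge m/15$, so $A\subseteq A(\Lc,m,M^{15})$. Also $\pi(A^c)\le J\omega+\beta\le\alpha$. Only a list of at most $mN$ explicit vectors passes between rounds, so all rounds obey the same polynomial time bound.
\end{proof}

\section{Error analysis}\label{sec:error}

Once most of the prior is covered, Lemma~\ref{lem:fit} forces the fitted measure to be close to the data distribution. This leads to our main result, whose proof is completed in the appendix.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as} holds, and let $\eps,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg} uses $\poly(J,\kappa,m,V,1/\eps,\log(1/\delta))$ unlabeled documents and time, and its outputs satisfy the following.
\begin{itemize}
\item[(a)] $\|\hat P-P^{2m}\|_1\le\eps$, and the normalization of $\hat P$ can be sampled in expected polynomial time.
\item[(b)] $\E_{\mathcal D_c}(\hat f-f^\star)^2\le\eps$.
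\item[(c)] The embedding $\phi$ has dimension $d\le16J\kappa/\eps$, and $\E_{P^m}\phi\phi^\top\preceq I$. For every $h$ with $|h|\le1$, the vector $\theta_h=\E[h(w)\phi(x)]$ has norm at most $1$, and
\[
\E_{x\sim P^m}\big(\theta_h^\top\phi(x)-\E[h(w)\mid x]\big)^2\le\eps .
\]
\end{itemize}
\end{theorem}

Part (b) supplies the learner that \citet{TKH20} assume. Part (c) holds for all bounded functions at once, and it involves no singular value or polynomial degree. It also gives a semi-supervised guarantee. Suppose a label $Y\in[-1,1]$ is independent of the document given $w$. The average of $Y\phi(x)$ over $n_L$ labeled examples estimates $\theta_h$, for $h(w)=\E[Y\mid w]$, with mean squared error at most $d/n_L$. The resulting linear predictor has expected excess risk at most $2\eps+2d/n_L$ over the Bayes predictor. The number of labels needed does not otherwise depend on $V$ or $m$.

The dependence on $\kappa$ is optimal up to the degree of the polynomial.

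\begin{proposition}\label{prop:lower}
For every integer $\kappa\ge10$ there is a family of topic models satisfying Assumption~\ref{as} with $J=1$, $V=O(\log\kappa)$, and $m=O(\log\kappa\log\log\kappa)$, on which the following holds for $\eps=\delta=1/2$. Achieving (a) requires more than $\kappa/10$ documents. Any embedding whose linear functions achieve the error in (c) has dimension at least $0.49\kappa$.
\end{proposition}

\section{Discussion}

We have shown that a bound on the information in a document makes the contrastive task tractable for arbitrary topic models, and that posterior means can then be learned without recovering a single topic.

The result has two main limitations. First, the polynomial has very large degree, and we do not analyze gradient training of neural networks. Second, finding the centers uses R\'enyi information of order $16$, although the dimension bound needs only order $2$. We did not optimize the number $16$, but our argument does not reach order $2$. It remains open whether time polynomial in $e^{I_2}$ suffices.

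\begin{thebibliography}{99}
\bibitem[Anandkumar et al.(2012)]{AFHKL12} A.~Anandkumar, D.~Foster, D.~Hsu, S.~Kakade, and Y.-K.~Liu. A spectral algorithm for latent Dirichlet allocation. In \emph{NIPS}, 2012.
\bibitem[Arora et al.(2012)]{AGM12} S.~Arora, R.~Ge, and A.~Moitra. Learning topic models: going beyond SVD. In \emph{FOCS}, 2012.
\bibitem[Arora et al.(2019)]{AKKPS19} S.~Arora, H.~Khandeparkar, M.~Khodak, O.~Plevrakis, and N.~Saunshi. A theoretical analysis of contrastive unsupervised representation learning. In \emph{ICML}, 2019.
\bibitem[Diakonikolas and Kane(2025)]{DK25} I.~Diakonikolas and D.~Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2025.
\bibitem[Gatmiry et al.(2024)]{GKL24} K.~Gatmiry, J.~Kelner, and H.~Lee. Learning mixtures of Gaussians using diffusion models. arXiv preprint, 2024.
\bibitem[Goel et al.(2024)]{GSSV24} S.~Goel, A.~Shetty, K.~Stavropoulos, and A.~Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. In \emph{NeurIPS}, 2024.
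\bibitem[Gutmann and Hyv\"arinen(2010)]{GH10} M.~Gutmann and A.~Hyv\"arinen. Noise-contrastive estimation: a new estimation principle for unnormalized statistical models. In \emph{AISTATS}, 2010.
\bibitem[HaoChen et al.(2021)]{HWGM21} J.~HaoChen, C.~Wei, A.~Gaidon, and T.~Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In \emph{NeurIPS}, 2021.
\bibitem[Li and Liu(2022)]{LL22} Jerry Li and A.~Liu. Clustering mixtures with almost optimal separation in polynomial time. In \emph{STOC}, 2022.
\bibitem[Li et al.(2015)]{LRSS15} Jian Li, Y.~Rabani, L.~Schulman, and C.~Swamy. Learning arbitrary statistical mixtures of discrete distributions. In \emph{STOC}, 2015.
\bibitem[Liu and Moitra(2024)]{LM24} A.~Liu and A.~Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.
\bibitem[Luo et al.(2023)]{LWWZG23} Z.~Luo, S.~Wu, C.~Weng, M.~Zhou, and R.~Ge. Understanding the robustness of self-supervised learning through topic modeling. In \emph{ICLR}, 2023.
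\bibitem[Rabani et al.(2014)]{RSS14} Y.~Rabani, L.~Schulman, and C.~Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In \emph{ITCS}, 2014.
\bibitem[Tosh et al.(2020)]{TKH20} C.~Tosh, A.~Krishnamurthy, and D.~Hsu. Contrastive estimation reveals topic posterior information to linear models. arXiv:2003.02234, 2020.
\bibitem[Tosh et al.(2021)]{TKH21} C.~Tosh, A.~Krishnamurthy, and D.~Hsu. Contrastive learning, multi-view redundancy, and linear models. In \emph{ALT}, 2021.
\bibitem[Tuan and Hiep(2026)]{TH26} Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.
\bibitem[van Erven and Harremo\"es(2014)]{vEH14} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Transactions on Information Theory}, 2014.
\bibitem[Yang and Barron(1999)]{YB99} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 1999.
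\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Verifying the assumption}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
(i) The hypothesis says that $P^{2m}\le\kappa P^m\otimes P^m$. Summing out words gives $P(yy)\le\kappa P(y)^2$ for every string $y$ of length at most $m$. Since $P(yy)=\E_wP_w(y)^2$, this proves $I_2(m;\pi)\le\log\kappa$. For $y$ of length $n$, apply the inequality to $8$, $4$, $2$, and $1$ repetitions of $y$ in turn. This gives
\[
\E_wP_w(y)^{16}\le\kappa^{1+2+4+8}P(y)^{16},
\]
so $I_{16}(n;\pi)\le\log\kappa$.

(ii) Let the pieces be $\pi$ conditioned on the given sets. For $w,w'$ in one set, let $Z=\log(p_w(a)/p_{w'}(a))$ with $a\sim p_w$. Then $|Z|\le c/\sqrt m$ and $\E e^{-Z}=1$. Hoeffding's lemma gives first $\E Z\le c^2/(2m)$ and then $\E e^{15Z}\le e^{120c^2/m}$. Thus $\sum_xP_w^m(x)^{16}/P_{w'}^m(x)^{15}\le e^{120c^2}$. Averaging over $w'$ and using convexity of $z\mapsto z^{-15}$ yields $I_{16}(m;\pi_j)\le8c^2$.
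\end{proof}

\subsection{The subroutines}

\begin{proof}[Proof of Lemma~\ref{lem:reweight}]
Start from $r\equiv\mu$, and let $\zeta=\mu^5/R^4$. In each iteration, estimate $\E_Qr$ to within $\mu/2$. Also form a symmetric estimate, with operator norm error at most $\mu$, of
\[
\E_P[FF^\top/r^2]-\E_Q[FF^\top/r].
\]
\begin{enumerate}
\item If the estimated matrix has a unit eigenvector $v$ with eigenvalue above $2\mu$, let $u=v^\top F/r$ and replace $r$ by $r(1+\zeta u^2)$.
\item Otherwise, if the estimate of $\E_Qr$ exceeds $1+3\mu$, replace $r$ by $r-\zeta(r-\mu)$.
\item Otherwise, stop.
\end{enumerate}
Both conclusions hold on stopping. The updates preserve $r\ge\mu$ and increase $r$ by at most $\zeta R^2/\mu\le1$. So $r\le1+T$ after $T$ iterations.

Consider the potential $\Psi=\E_Qr-\E_P\log r$. In the first case, $\E_Pu^2-\E_Q[ru^2]>\mu$ and $|u|\le R/\mu$. Using $\log(1+z)\ge z-z^2/2$, the change in $\Psi$ is at most
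\[
-\zeta\mu+\zeta^2R^4/(2\mu^4)=-\zeta\mu/2 .
\]
In the second case, $\E_Qr>1+5\mu/2$ and the new function is at least $(1-\zeta)r$. The change is then at most $-\zeta(1+3\mu/2)+\zeta+\zeta^2\le-\zeta\mu/2$.

Initially $\Psi\le1+\log(1/\mu)$, and after $T$ iterations $\Psi\ge-\log(1+T)$. Hence $T\le\poly(R,1/\mu)$. To evaluate $r(x)$, compute $F(x)$ once and replay the $T$ updates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:predictor}]
A prefix $y$ of length $j$ has mass
\[
\nu(y)=\frac1L\sum_{i=1}^Lq_i^{\otimes j}(y)\,\E_{z\sim q_i^{\otimes(t-j)}}r(yz).
\]
For each $i$ and $j$, draw one sample of suffixes $z$ and use it for every $y$. Since $r$ is polynomially bounded, Hoeffding's inequality and a union bound over at most $LtV^t$ averages show that a polynomial sample estimates all of them to within $\mu/(4t)$. Since $r\ge\mu$, the resulting estimates satisfy $\hat\nu(y)/\nu(y)\in[1-\frac1{4t},1+\frac1{4t}]$. Define
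\[
\tilde\nu(a\mid y)=\Big(1-\frac1{2t}\Big)\frac{\hat\nu(ya)}{\sum_{a'}\hat\nu(ya')}+\frac1{2tV}.
\]
This is at least $\gamma$, and also at least $(1-\frac1{2t})^2\nu(ya)/\nu(y)$. Multiply over the $t$ positions. As $(1-\frac1{2t})^{2t}\ge1/4$ and $\nu$ has mass at most $2$, we get $\tilde\nu\ge\nu/8$.
\end{proof}

\subsection{Error analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\alpha=\eps^2/54^4$ in \eqref{eq:params}. By Theorem~\ref{thm:cover}, the set $A=A(\Lc,m,M^{15})$ has $\pi(A)\ge1-\alpha$. After the loop, use \eqref{eq:mu} with $(M_0,\Lambda_0,\xi)=(M^{30},2,\alpha)$. All parameters are polynomial in the stated quantities, and hence so is the running time.

\paragraph{The distribution.}
Let $(P,\nu)$ be either $(P^m,\nu_1)$ or $(P^{2m},\nu_2)$, and let $\sigma=P_A/\nu$. By Lemmas~\ref{lem:features} and~\ref{lem:fit},
\begin{equation}\label{eq:sigma}
\|\sigma-1\|_\nu^2\le(1+2\alpha)^2-2(1-\alpha)+(1+\alpha)\le8\alpha .
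\end{equation}
Cauchy--Schwarz gives $\|P_A-\nu\|_1\le3\sqrt\alpha$, and therefore
\begin{equation}\label{eq:tv}
\|P-\nu\|_1\le4\sqrt\alpha .
\end{equation}
Since $r_2$ and $1/r_2$ are polynomially bounded, rejection sampling from $Q\otimes Q$ is efficient. This proves (a).

\paragraph{The contrastive predictor.}
Write $U=P^{2m}$, $U'=P^m\otimes P^m$, $\hat U=\nu_2$, and $\hat U'=\nu_1\otimes\nu_1$. Then
\[
(U+U')(f^\star-\hat f)=(1-\hat f)(U-\hat U)-\hat f(U'-\hat U').
\]
By \eqref{eq:tv}, $\|U-\hat U\|_1\le4\sqrt\alpha$ and $\|U'-\hat U'\|_1\le9\sqrt\alpha$. So $\E_{\mathcal D_c}|f^\star-\hat f|\le7\sqrt\alpha\le\eps$. Both predictors lie in $[0,1]$, and (b) follows.

\paragraph{Posterior means.}
Now let $P=P^m$ and $\nu=\nu_1$, and fix $h$ with $|h|\le1$. Define $y=P_h/P$ and $y_A=P_{h\one_A}/P_A$, with $0/0=0$. Both take values in $[-1,1]$. Moreover $|y-y_A|\le2(1-P_A/P)$ on the support of $P$, so $\|y-y_A\|_P\le2\sqrt\alpha$.

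Let $\theta$ represent $P_{h\one_A}$ as in Lemma~\ref{lem:features}, and set $u=\theta^\top F/r_1$. Since $P_{h\one_A}/\nu=\sigma y_A$, \eqref{eq:u} and \eqref{eq:sigma} give
\[
\|u-y_A\|_\nu\le3\sqrt\alpha,\qquad \|u\|_P^2\le\|u\|_\nu^2+\alpha^2/4 .
\]
Let $\nu_0=\min(P,\nu)$. By \eqref{eq:tv}, the function $y_A$ has norm at most $2\alpha^{1/4}$ under each of $P-\nu_0$ and $\nu-\nu_0$. Hence $\|u\|_{\nu-\nu_0}\le5\alpha^{1/4}$. Subtracting $\|u\|_{\nu_0}^2$ from both sides of the second inequality above gives $\|u\|_{P-\nu_0}\le6\alpha^{1/4}$. Therefore
\begin{equation}\label{eq:probe}
\|u-y\|_P\le\|u-y_A\|_{\nu_0}+\|u\|_{P-\nu_0}+\|y_A\|_{P-\nu_0}+\|y_A-y\|_P\le13\alpha^{1/4}.
\end{equation}

\paragraph{Reducing the dimension.}
Let $\Sigma=\E_P[FF^\top/r_1^2]$. Estimate it to within $\mu$ and add $2\mu I$, obtaining $\hat\Sigma$ with $\mu I\preceq\hat\Sigma-\Sigma\preceq3\mu I$. The whitened map is $\psi=\hat\Sigma^{-1/2}F/r_1$, and it satisfies $\E_P\psi\psi^\top\preceq I$. Run \textsc{Contrast} with $b=1$ and $\lambda=\sqrt\eps/2$. This gives $d\le16J\kappa/\eps$.

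Let $v=\hat\Sigma^{1/2}\theta$, so that $v^\top\psi=u$. Let $\bar v=\E[h(w)\psi(x)]=\E_P[y\psi]$, so that $\|\bar v\|\le1$ and $\theta_h=W^\top\bar v$. We have
\[
\bar v-v=\E_P[(y-u)\psi]-\hat\Sigma^{-1/2}(\hat\Sigma-\Sigma)\theta .
\]
The first term has norm at most $13\alpha^{1/4}$ by \eqref{eq:probe}. Since $\hat\Sigma-\Sigma\preceq\hat\Sigma$, the second has norm at most $\sqrt{3\mu}\,\|\theta\|\le\alpha/2$. Lemma~\ref{lem:contrast} gives $\|(I-WW^\top)\bar v\|\le\lambda$. Thus
\[
\|y-\theta_h^\top\phi\|_P\le\|y-u\|_P+\|v-WW^\top\bar v\|\le27\alpha^{1/4}+\lambda=\sqrt\eps ,
\]
which proves (c).
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $k=\lceil\log_2(100\kappa)\rceil$, $\Vc=[k]\times\{0,1\}$, and $m=\lceil k\log(100k)\rceil$. Choose strings $z_1,\dots,z_\kappa\in\{0,1\}^k$. Let $w$ be uniform on $[\kappa]$, and let $p_w$ be uniform on the $k$ words $(i,z_{w,i})$. Since $P_w^t\le\kappa P^t$, Assumption~\ref{as} holds. With probability at least $0.99$, a half-document contains all $k$ of these words, and so spells out $z_w$.

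For (a), draw the strings independently and uniformly. After at most $\kappa/10$ documents, at least $0.9\kappa$ latent values have not occurred. Given which ones they are, their strings are uniform and independent of the output $\hat P$. Let $\mathcal E$ be the set of documents whose first half spells out one of these strings. Then $P^{2m}(\mathcal E)\ge0.89$. Success requires $\|\hat P\|_1\le3/2$ and $|\hat P|(\mathcal E)\ge0.39$. Given the first condition, the expected value of $|\hat P|(\mathcal E)$ is at most $\frac32\kappa2^{-k}\le0.015$. So success has probability below $0.04$.

For (c), take distinct strings, let $h$ consist of independent random signs, and let $y_h$ be its posterior mean. Then $\|y_h\|_{P^m}^2\ge0.99$. For any $g$ with $\|g\|_{P^m}=1$,
\[
\E_h\big(\E_{P^m}[y_hg]\big)^2=\frac1{\kappa^2}\sum_w(\E_{P_w^m}g)^2\le\frac1\kappa .
\]
The projection of $y_h$ onto a fixed $d$-dimensional space therefore has expected squared norm at most $d/\kappa$. Some $h$ has squared error at least $0.99-d/\kappa$, which forces $d\ge0.49\kappa$.
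\end{proof}

\end{document}
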